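# The neural tangent kernel of physics-informed radial basis networks: A short proof of constancy during training

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Bai et al. on physics-informed radial basis networks (PIRBNs) states that the neural tangent kernel (NTK) stays constant during training as the width $d$ tends to infinity. It assumes four bounds on the training trajectory. We give a short proof that needs none of them. The trajectory has bounded length, and the kernel, being an average over neurons, has a gradient of size $d^{-1/2}$. Multiplying the two bounds proves the theorem, almost surely and with rate $d^{-1/2}$ in every moment. The proof uses no perturbation estimate for the Jacobian, no bound on the largest weight and no eigenvalue condition. It covers linear differential operators of any order in any dimension. The accompanying Gaussian process limits are also derived.

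*Keywords: physics-informed radial basis network, neural tangent kernel, gradient flow, Gaussian process*

## 1. Introduction

A physics-informed neural network (PINN) solves a partial differential equation (PDE) by minimising its residual at sample points [2]. Bai et al. [1] introduced the PIRBN, whose single hidden layer consists of radial basis functions (RBFs) with fixed centres. Their analysis rests on the NTK of Jacot et al. [3]. Its central result, Theorem 3.1.4 of [1], says that training does not change the NTK of an infinitely wide PIRBN.

That theorem follows Wang et al. [4], who treated shallow PINNs under assumed bounds on the parameters and the integrated residuals. Zhou and Yan [5] studied more general equations under assumptions of the same type. Bonfanti et al. [6] showed that constancy can fail for nonlinear PDEs.

The shortest earlier route to constancy that we know comes from the theory of lazy training. Chizat et al. [7] used the decrease of the loss to bound the motion of the parameters. Boix-Adserà and Littwin [8] isolated this bound and combined it with a Lipschitz constant for the Jacobian. Liu et al. [9] obtained such constants from the Hessian of the network. Longer arguments give more in other settings. Huang and Yau [10] differentiated the kernel repeatedly in time and obtained a sharper rate. Lyu [11] treated discrete gradient descent for PINNs with bounded initial weights and a positive definite limiting kernel.

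We keep the classical length bound of [7, 8] and apply it directly to the kernel, which removes the Jacobian from the argument. The contributions are:

i) A three-step proof of Theorem 3.1.4 of [1], given in full in Appendix A.3.

ii) The removal of all four trajectory assumptions, together with a convergence rate.

iii) Short proofs of the other two theorems of [1] and of the Gaussian limit after training.

Section 2 fixes the setting. Section 3 states the theorems and compares the proofs. Section 4 examines the scope of the result through three examples, and Section 5 concludes.

## 2. A recap of PIRBN and its NTK

### 2.1. Physics-informed radial basis network

Consider $G[u]=g$ in a domain of $\mathbb R^N$, with $B[u]$ prescribed on the boundary. Here $G$ and $B$ are linear differential operators. The theorems of [1] concern the case $N=1$, $G=\mathrm d^2/\mathrm dx^2$, $B[u]=u$ (see Section 3.1 and Appendix B there).

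Fix sample points $x_1,\dots,x_n$ and targets $y\in\mathbb R^n$. Let $\Lambda_j u$ denote $G[u](x_j)$ for a PDE sample and $B[u](x_j)$ for a boundary sample. The network is

$$u(x;\theta)=\frac1{\sqrt d}\sum_{i=1}^d a_i\,e^{-b_i^2|x-c_i|^2},\qquad \theta=(a_i,b_i)_{i=1}^d. \tag{1}$$

We use the initialisation that [1] requires for its theorems. The $a_i(0)$ are independent $\mathcal N(0,1)$ variables, and $b_i(0)=b_0$ is a given number. The centres $c_i$ are deterministic, untrained points of a compact box $D$. Their empirical distribution converges weakly to a probability measure $\nu$, which is uniform for the grids of [1].

Throughout, $|\cdot|$ is the square root of the sum of the squared entries of a vector, matrix or array. For matrices it dominates the spectral norm $\|\cdot\|_2$. Define $\phi(b,c)\in\mathbb R^n$ by $\phi_j(b,c)=\Lambda_j e^{-b^2|\,\cdot\,-c|^2}$. The residual, the loss and the training dynamics are

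$$r=\frac1{\sqrt d}\sum_{i=1}^d a_i\phi(b_i,c_i)-y,\qquad \mathcal L=\tfrac12|r|^2,\qquad \dot\theta=-\nabla\mathcal L(\theta). \tag{2}$$

Thus training means gradient flow, as in Eq. (B.26) of [1]. We write $\mathcal L_0$ for the initial loss.

### 2.2. Neural tangent kernel

The NTK is the matrix $\mathbf K_{jl}=\langle\nabla_\theta r_j,\nabla_\theta r_l\rangle$, so that $\dot r=-\mathbf Kr$. By Eq. (2), it is an average over neurons:

$$\mathbf K=\frac1d\sum_{i=1}^d k(a_i,b_i,c_i),\qquad k(a,b,c)=\phi\phi^{\mathsf T}+a^2\,\partial_b\phi\,\partial_b\phi^{\mathsf T}. \tag{3}$$

Let $\nabla k$ be the derivative of $k$ in $(a,b)$. Every derivative of a Gaussian is a polynomial times that Gaussian. Hence each entry of $\nabla k$ is a polynomial in $(a,b,c)$ times a factor in $(0,1]$. There are therefore a constant $M$ and a positive integer $p$, independent of $d$, with

$$|\nabla k(a,b,c)|^2\le M(1+|a|+|b|)^p\qquad(a,b\in\mathbb R,\ c\in D). \tag{4}$$

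For a fixed $T<\infty$, put

$$\Delta_d=\sup_{t\in[0,T]}\|\mathbf K(t)-\mathbf K(0)\|_2 .$$

Theorem 3.1.4 of [1] asserts that $\Delta_d\to0$ if, for a constant $\mathcal C$ independent of $d$,

$$\sup_{t\le T}\|\mathbf a(t)\|_\infty\le\mathcal C,\qquad \sup_{t\le T}\|\mathbf b(t)\|_\infty\le\mathcal C, \tag{5}$$

$$\int_0^T\Big|\sum_{j\ \text{PDE}}r_j\Big|\,\mathrm dt\le\mathcal C,\qquad \int_0^T\Big|\sum_{j\ \text{boundary}}r_j\Big|\,\mathrm dt\le\mathcal C. \tag{6}$$

With Gaussian weights, the probability of Eq. (5) is at most $\mathbb P(|a_1(0)|\le\mathcal C)^d$, which tends to zero. A theorem about typical initialisations must therefore do without it.

## 3. Training dynamics of PIRBN

### 3.1. The infinite-width limit

The three theorems below are numbered as in [1].

**Theorem 3.1.1.** *Let $A$ be a linear differential operator and $\vartheta_c(x)=e^{-b_0^2|x-c|^2}$. As $d\to\infty$, the field $A[u](\,\cdot\,;\theta(0))$ converges in finite-dimensional distributions to a centred Gaussian process with covariance*

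$$\Sigma_A(x,x')=\int_D A[\vartheta_c](x)\,A[\vartheta_c](x')\,\nu(\mathrm dc).$$

*For finitely many operators, the convergence is joint and the limit is jointly Gaussian.*

*Proof.* See Appendix A.1.

**Remark 3.1.2.** The second derivative and the identity give the covariances $\Sigma_g$ and $\Sigma_b$ of [1].

**Theorem 3.1.3.** *Almost surely, $\mathbf K(0)\to\mathbf K':=\int_D k(1,b_0,c)\,\nu(\mathrm dc)$.*

*Proof.* See Appendix A.2.

**Theorem 3.1.4 (main theorem).** *The gradient flow exists for all time. For every $T<\infty$ and every integer $q\ge1$, there is a constant $C$ independent of $d$ such that $\mathbb E\,\Delta_d^{2q}\le C d^{-q}$. Moreover,*

$$\lim_{d\to\infty}\ \sup_{t\in[0,T]}\|\mathbf K(t)-\mathbf K(0)\|_2=0\quad\text{almost surely}. \tag{7}$$

*Neither Eq. (5) nor Eq. (6) is assumed.*

*Proof.* See Appendix A.3, which does not use the preceding theorems.

The almost sure statements hold however the initialisations at different widths are coupled.

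**Remark 3.1.5.** Two other readings of the theorem in [1] are also covered.

First, one may condition the initial weights on $|a_i(0)|\le\mathcal C$. Theorem 3.1.4 still holds, as noted at the end of Appendix A.3.

Second, one may allow arbitrary initial weights, keep Eq. (5), and move the absolute values inside the sums in Eq. (6). Then Eqs. (3) and (4) give $|\nabla_\theta\mathbf K|\le Cd^{-1/2}$ and $|\dot\theta|^2=r^{\mathsf T}\mathbf Kr\le C^2|r|^2$. Hence

$$\Delta_d\le C^2d^{-1/2}\int_0^T|r|\,\mathrm dt\le 2\,\mathcal C\,C^2d^{-1/2}.$$

With arbitrary initial weights and Eq. (6) as printed, the conclusion is false (Section 4.2).

**Corollary 3.1.6.** *For every linear differential operator $A$, the trained field $(x,t)\mapsto A[u](x;\theta(t))$ converges in finite-dimensional distributions to a Gaussian process, which need not be centred for $t>0$.*

*Proof.* See Appendix A.4.

### 3.2. Comparison with earlier proofs

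The proof in [1] and the lazy-training route both write $\mathbf K=\mathbf J\mathbf J^{\mathsf T}$, where $\mathbf J$ is the $n\times2d$ Jacobian of $r$. They then use

$$\|\mathbf K(t)-\mathbf K(0)\|_2\le\big(\|\mathbf J(t)\|_2+\|\mathbf J(0)\|_2\big)\,\|\mathbf J(t)-\mathbf J(0)\|_2 . \tag{8}$$

Each factor needs its own estimate. For a PIRBN, the Lipschitz constant of $\mathbf J$ also involves $\max_i|a_i|$, which is unbounded as $d\to\infty$. Table 1 lists the resulting steps.

**Table 1.** Steps needed to prove constancy for a PIRBN.

| Step | Bai et al. [1] | Route of [7–9], adapted to PIRBN | This work |
|---|---|---|---|
| Control of the trajectory | Four assumptions | Length bound and initial loss | Length bound and initial loss |
| Change of $\mathbf J$ | Four families of entries, each integrated in time | Hessian norm on a ball | Not needed |
| Size of $\mathbf J$ | Separate estimate | Separate estimate | Not needed |
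| Largest weight | Assumed bounded | Maximal inequality | Not needed |
| Passage to $\mathbf K$ | Eq. (8) | Eq. (8) | Differentiate Eq. (3), apply Eq. (4) |

The ingredients of our proof are classical. The length bound is implicit in [7] and is Lemma A.1 of [8]. The kernel is differentiated along the flow in [3, 10]. Lee et al. [12, Lemma 16] already used the decrease of the loss to remove an assumption on integrated residuals. The simplification here is to multiply the length of the trajectory by the Euclidean norm of $\nabla_\theta\mathbf K$. The square of this norm splits exactly into one term per neuron, so only an average of the weights' powers has to be controlled.

### 3.3. Other RBFs

The proofs in Appendix A use only that the RBF is smooth and that its derivatives grow at most polynomially in $b$, uniformly for $c\in D$. The inverse quadratic and inverse multiquadric functions of [1] also have these properties. Their derivatives are finite sums of polynomials times negative powers of $1+b^2|x-c|^2$. All results of Section 3.1 therefore hold for them, with $\vartheta_c$ and $\phi$ changed accordingly.

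## 4. Analytical examples

These examples describe the scope of Theorem 3.1.4 and play no part in its proof. In each, $N=1$, $b_0\ne0$, and the centres form a uniform grid on an interval $D$.

### 4.1. 1D Poisson equation with unlimited training time

Take the operators of [1], with distinct PDE points and distinct boundary points. Then Eq. (7) holds even with the supremum over all $t\ge0$.

We first show that $\mathbf K'$ is positive definite. If $v^{\mathsf T}\mathbf K'v=0$, then $\sum_jv_j\phi_j(b_0,c)=0$ on $D$. We have

$$e^{b_0^2c^2}\phi_j(b_0,c)=P_j(c)\,e^{2b_0^2x_jc},$$

where $P_j$ is a polynomial of degree exactly two for a PDE point and a nonzero constant for a boundary point. The functions $c^me^{\gamma c}$ with distinct pairs $(m,\gamma)$ are linearly independent on any interval. Hence $v=0$.

We now use the standard stopping argument, as in [13]. Let $\lambda=\frac12\lambda_{\min}(\mathbf K')$, and let $\tau$ be the first time at which $\lambda_{\min}(\mathbf K(t))\le\lambda$. Before $\tau$, we have $\dot{\mathcal L}=-r^{\mathsf T}\mathbf Kr\le-2\lambda\mathcal L$. Applying Eq. (A.1) on successive unit intervals gives

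$$\int_0^\tau|\dot\theta|\,\mathrm dt\le\sum_{\ell\ge0}e^{-\lambda\ell}\sqrt{\mathcal L_0}=\frac{\sqrt{\mathcal L_0}}{1-e^{-\lambda}} .$$

With this value of $R$, Steps 2 and 3 of Appendix A.3 show that $\sup_{t\le\tau}\|\mathbf K(t)-\mathbf K(0)\|_2\to0$ almost surely. By Theorem 3.1.3, we then have $\sup_{t\le\tau}\|\mathbf K(t)-\mathbf K'\|_2<\lambda$ for all large $d$. This forces $\tau=\infty$.

### 4.2. Non-random initial weights

Eqs. (5) and (6) alone do not imply constancy. Consider the same operators on $[-\frac12,\frac12]$, with one PDE point at $0$, both boundary points, zero targets and $T>0$. Take a symmetric grid and $a_i(0)=\varepsilon\operatorname{sign}c_i$ with $\varepsilon>0$.

The map $u(x)\mapsto-u(-x)$ is induced by an orthogonal map of the parameters that preserves $\mathcal L$ and fixes $\theta(0)$. Hence $u$ stays odd, and both sums in Eq. (6) vanish. Put

$$\psi(b,c)=\tfrac12\big(e^{-b^2(1/2-c)^2}-e^{-b^2(1/2+c)^2}\big),\qquad m=\frac1d\sum_ia_i\psi_i,$$

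where $\psi_i=\psi(b_i,c_i)$. With primes denoting derivatives in $b$, we have

$$\mathcal L=d\,m^2,\qquad \dot a_i=-2m\psi_i,\qquad \dot b_i=-2ma_i\psi_i' .$$

Since the loss does not increase, $|m|\le\varepsilon$. The functions $\psi$ and $\psi'$ are bounded on $\mathbb R\times D$, so Eq. (5) holds.

Let $v$ have entries $\pm\frac12$ at the boundary points $\pm\frac12$ and $0$ at the PDE point. Then $\kappa=v^{\mathsf T}\mathbf Kv=d^{-1}\sum_i(\psi_i^2+a_i^2\psi_i'^2)$, and

$$\dot\kappa=-\frac{4m}{d}\sum_i\psi_i'^2\,\big(2a_i\psi_i+a_i^3\psi_i''\big).$$

At $t=0$ we have $a_i\psi_i=\varepsilon|\psi_i|$. Therefore

$$\lim_{d\to\infty}\dot\kappa(0)=-8\varepsilon^2\int|\psi|\,\mathrm d\nu\int|\psi|\,\psi'^2\,\mathrm d\nu+O(\varepsilon^4),$$

with the integrands evaluated at $b_0$. Both integrals are positive, because $\psi$ and $\psi'$ are nonzero analytic functions of $c$. Fix $\varepsilon$ small enough that the limit is negative. By Eq. (5) and the equations of motion, $\ddot\kappa$ is bounded on $[0,T]$ uniformly in $d$. Taylor's formula at a small fixed time gives $\liminf_d\Delta_d>0$.

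### 4.3. A nonlinear operator

Theorem 3.1.4 cannot be extended to all nonlinear operators, in agreement with [6]. Take $G[u]=(u'')^2$ with a single sample point $x$, target zero and $T>0$. Put $v=u''(x)$ and $\kappa=|\nabla_\theta v|^2$. Then $\mathbf K=4v^2\kappa$ and $\dot v=-2\kappa v^3$, so

$$v(T)^2=\frac{v(0)^2}{1+4v(0)^2\int_0^T\kappa\,\mathrm dt}.$$

The quantity $\kappa$ has the form of Eq. (3), and every moment of $\mathcal L_0=v(0)^4/2$ is bounded in $d$. Appendices A.2 and A.3 thus show that $\kappa(t)$ tends to a constant $\bar\kappa>0$, uniformly on $[0,T]$. Also, $v(0)$ converges in distribution to a nondegenerate normal variable $V$. Hence $\mathbf K(0)-\mathbf K(T)$ converges in distribution to $16\bar\kappa^2TV^4/(1+4\bar\kappa TV^2)$, which is almost surely positive.

## 5. Conclusion

The NTK of a wide PIRBN is nearly constant because it has a gradient of size $d^{-1/2}$ along a trajectory of bounded length. This proves the main theorem of [1] without its four trajectory assumptions. Like the analysis in [1], the result concerns gradient flow and a fixed set of sample points. It does not cover the Adam optimiser, and we do not claim that the rate is sharp.

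## Appendix A. Proofs

### A.1. Proof of Theorem 3.1.1

Choose finitely many operators $A_s$ and points $z_s$, and put $w(c)=(A_s[\vartheta_c](z_s))_s$. The corresponding network values form the vector $d^{-1/2}\sum_ia_i(0)w(c_i)$. This vector is exactly Gaussian, with mean zero and covariance $d^{-1}\sum_iw(c_i)w(c_i)^{\mathsf T}$. Since $w$ is continuous on $D$, the covariance tends to $\int ww^{\mathsf T}\mathrm d\nu$. ∎

### A.2. Proof of Theorem 3.1.3

By Eq. (3), $\mathbb E\,\mathbf K(0)=d^{-1}\sum_ik(1,b_0,c_i)\to\mathbf K'$. Each entry of $\mathbf K(0)-\mathbb E\,\mathbf K(0)$ is an average of $d$ independent centred variables with uniformly bounded fourth moments. Its fourth moment is therefore $O(d^{-2})$. This is summable in $d$, so the entry tends to zero almost surely. ∎

### A.3. Proof of Theorem 3.1.4

**Step 1: the length of the trajectory.** Since $\dot{\mathcal L}=-|\dot\theta|^2$ and $\mathcal L\ge0$, the Cauchy–Schwarz inequality gives

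$$\int_0^T|\dot\theta|\,\mathrm dt\le\Big(T\int_0^T|\dot\theta|^2\,\mathrm dt\Big)^{1/2}\le\sqrt{T\mathcal L_0}=:R. \tag{A.1}$$

The same estimate holds on any finite interval of existence, so the smooth flow cannot blow up and exists for all time. On $[0,T]$, no parameter moves by more than $R$.

**Step 2: the gradient of the kernel.** The pair $(a_i,b_i)$ occurs only in the $i$th term of Eq. (3). By Eq. (4) and Step 1, at every time in $[0,T]$,

$$|\nabla_\theta\mathbf K|^2=\frac1{d^2}\sum_{i=1}^d|\nabla k(a_i,b_i,c_i)|^2\le\frac M{d^2}\sum_{i=1}^d\big(1+|a_i(0)|+|b_0|+2R\big)^p .$$

The chain rule gives $\Delta_d\le\int_0^T|\nabla_\theta\mathbf K|\,|\dot\theta|\,\mathrm dt\le R\sup_{t\le T}|\nabla_\theta\mathbf K|$. Therefore

$$d\,\Delta_d^2\le\frac1d\sum_{i=1}^dZ_i,\qquad Z_i=MR^2\big(1+|a_i(0)|+|b_0|+2R\big)^p. \tag{A.2}$$

**Step 3: expectations.** By Eq. (2), $r_j(0)$ is normal with mean $-y_j$ and variance at most $\max_{c\in D}\phi_j(b_0,c)^2$. Hence every moment of $R=\sqrt{T/2}\,|r(0)|$ is bounded uniformly in $d$. Since $Z_i^q$ is a fixed polynomial in $R$ and $|a_i(0)|$, the Cauchy–Schwarz inequality gives $\mathbb EZ_i^q\le C$ for all $i$ and $d$. By Eq. (A.2) and convexity, $\mathbb E(d\Delta_d^2)^q\le C$.

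Taking $q=2$ gives $\mathbb E\sum_d\Delta_d^4<\infty$, so $\Delta_d\to0$ almost surely. ∎

*Note.* Normality was used only to bound moments. The proof also works for i.i.d. weights from any fixed centred law with all moments finite, such as a symmetrically truncated Gaussian. Indeed, in the expansion of $\mathbb E(\sum_ia_i(0)\phi_j(b_0,c_i))^{2q}$, only the $O(d^q)$ terms in which every index is repeated survive.

### A.4. Proof of Corollary 3.1.6

We use the usual comparison with the frozen kernel [3, 7]. From $\dot r=-\mathbf Kr$,

$$r(t)-e^{-t\mathbf K'}r(0)=\int_0^te^{-(t-s)\mathbf K'}\big(\mathbf K'-\mathbf K(s)\big)r(s)\,\mathrm ds .$$

The matrix $\mathbf K'$ is positive semidefinite and $|r(s)|\le|r(0)|$. For $t\le T$, the right side therefore has norm at most $T|r(0)|\sup_{s\le T}\|\mathbf K(s)-\mathbf K'\|_2$. This tends to zero in probability by Theorems 3.1.3 and 3.1.4, since $r(0)$ is bounded in probability.

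Now let $v(t)=A[u](x;\theta(t))$. Then $\dot v=-h^{\mathsf T}r$, where $h_j=\langle\nabla_\theta v,\nabla_\theta r_j\rangle$. The vector $h$ is an average over neurons of the same form as the entries of Eq. (3), and its summands satisfy a bound of the form of Eq. (4). Appendices A.2 and A.3, with $h$ in place of $\mathbf K$, show that $h(t)$ tends almost surely to a deterministic vector $\bar h$, uniformly on $[0,T]$. Hence

$$v(t)-\Big[v(0)-\bar h^{\mathsf T}\int_0^te^{-s\mathbf K'}\mathrm ds\;r(0)\Big]\longrightarrow0\quad\text{in probability}.$$

The bracket is a fixed linear function of $(v(0),r(0))$. For any finite set of pairs $(x,t)$, these brackets have a jointly Gaussian limit by Theorem 3.1.1. ∎
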